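# The random link traveling salesman problem: a short proof of the cavity prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ cities with independent, identically distributed link lengths. Suppose that the distribution function behaves as $l^d$ near zero, with $d\ge1$, and that the lengths are bounded or have a sufficiently light tail. We give a short proof that the cavity method correctly predicts the large $N$ optimal tour length and the distribution of link lengths in the optimal tour. A change of variable turns the cavity equation into the condition for maximizing a concave functional. Uniqueness of its solution, removal of the cutoff and the large $d$ expansion all follow from this. The passage from paths to a tour is made by an elementary exchange of links.

## 1. Introduction

Since the 1980s, the cavity method of spin glass theory has been a source of exact predictions in combinatorial optimization. One of the best known concerns the *random link* traveling salesman problem (TSP), which asks for the shortest closed tour through $N$ cities when the lengths between cities are independent random variables. Mézard & Parisi (1986) and Krauth & Mézard (1989) expressed the large $N$ optimum through an integral equation, in which a parameter $d$ plays the part of a dimension.

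This solution is at the center of the thesis of Percus (1997). The thesis maintains that it is exact in every dimension, for both the tour length and the link length distribution, and obtains its large $d$ expansion (see also Cerf et al. 1997). There the claim rests on replica symmetry and on simulations. The thesis has no numbered theorem, and we take this claim as the statement to be proved.

Rigorous results came later. Wästlund (2010) found the limiting length at $d=1$. Wästlund (2009) proved convergence in probability for $d\ge1$, building on the local approach of Aldous (2001). He introduced a cutoff, established replica symmetry by analyzing a two-person game, and described the limit through truncated equations.

Parts of that proof have since been shortened. Parisi & Wästlund (2018) replaced the analysis of the game by a conservation law at $d=1$, but their passage to an actual tour depends on the theorem of Frieze (2004) comparing tours with 2-factors. Salez (2014) gave a corresponding symmetry argument for minimum matching at $d>1$. He also proved uniqueness for the untruncated matching equation, by comparing the tails of two solutions and sliding one against the other. Kleptsyn & Triestino (2016) studied endogeny for the untruncated recursions, including that of the TSP. Shkrob (2026) used a symmetry argument for assignments at positive temperature.

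In this paper we keep Wästlund's cutoff and Salez's symmetry argument, and simplify the rest by two means. First, we work with the inverse of the unknown function in the cavity equation. This makes the problem concave, so that one tangent inequality replaces the sliding argument and also removes the cutoff. We have not found the resulting variational formula in the literature. Second, we join paths into a tour directly, with two new links per path, so that Frieze's theorem is not needed. One proof then covers all $d\ge1$, using only textbook probability.

The change of variable is the one that Chapter IV of the thesis applies to nearest neighbor distances. For completeness, we end with a brief derivation of the two universalities of that chapter.

## 2. Background and the cavity prediction

Let $d\ge1$ be real, and let $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$. The lengths $l_{ij}=l_{ji}\ge0$, $i<j$, are independent copies of a variable $l$ such that, for some $c>0$,

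$$P(l\le x)\sim\omega_d\,x^d\quad(x\to0),\qquad P(l>x)\le e^{-cx^d}\quad(x\ge0).\tag{1}$$

For bounded lengths the second condition follows from the first. The density $\rho(l)=d\,\omega_d\,l^{d-1}$ of the thesis is therefore covered, as is Wästlund's $d$th root of an exponential variable, up to scale. We write $L_{RL}(N,d)$ for the optimal tour length and $\langle\cdot\rangle$ for expectation.

From now on, multiply all lengths by $(\omega_dN)^{1/d}$, and call the rescaled optimum $L$. In these units the cavity equation is

$$H(x)=d\int_{-x}^\infty(x+y)^{d-1}F(y)\,\mathrm dy,\qquad F=(1+H)\,e^{-H}.\tag{2}$$

(This normalization is the one matching $\rho$. The prefactor printed in the thesis has a ratio of Gamma functions inverted.)

**Theorem.** *Let $d\ge1$ and assume (1).*

*(i) Equation (2) has exactly one solution $H:\mathbb R\to[0,\infty)$.*

*(ii) As $N\to\infty$, the ratio $L_{RL}(N,d)/N^{1-1/d}$ converges with probability 1, and in expectation, to*

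$$\beta_{RL}(d)=\omega_d^{-1/d}\,b,\qquad b=\frac d2\int_{-\infty}^\infty H(x)F(x)\,\mathrm dx.$$

*(iii) With probability 1, the empirical distribution of the rescaled link lengths in an optimal tour converges weakly to the density*

$$\mathcal P_d(l)=\frac d2\,l^{d-1}\Big(-\frac{\partial}{\partial l}\Big)\int_{-\infty}^\infty F(x)F(l-x)\,\mathrm dx.$$

*(iv) As $d\to\infty$, with $\gamma$ denoting Euler's constant,*

$$\beta_{RL}(d)=\sqrt{\frac d{2\pi e}}\,(\pi d)^{1/2d}\Big[1+\frac{2-\ln2-2\gamma}d+O\Big(\frac1{d^2}\Big)\Big].$$

The statements with probability 1 hold however the instances for different $N$ are coupled.

To introduce the change of variable, let $T$ be the second point of a unit rate Poisson process. Then $P(T>t)=(1+t)e^{-t}$, $\langle T\rangle=2$ and $\langle T^2\rangle=6$. Primes will denote independent copies. We shall see in Section 4 that, in terms of $q=H^{-1}$, equation (2) reads

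$$\big\langle(q(t)+q(T))_+^d\big\rangle=t.\tag{3}$$

It is useful to allow a slightly more general setting. A *profile* is a continuous function $\Lambda$ that vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$. Independent, identically distributed lengths *have profile* $\Lambda$ if $N\,P(l\le x)\to\Lambda(x)$ for all $x$. Our rescaled lengths have profile $x_+^d$.

Call a function $r$ on $(0,\infty)$ *admissible* if $\langle T|r(T)|\rangle<\infty$. For such $r$, define

$$J_\Lambda[r]=\langle T\,r(T)\rangle-\tfrac12\big\langle G\big(r(T)+r(T')\big)\big\rangle,\qquad G(z)=\int_{-\infty}^z\Lambda(x)\,\mathrm dx.$$

We drop the subscript when $\Lambda(x)=x_+^d$. The symbol $\wedge$ denotes a minimum.

**Lemma 1.** *Suppose that $q$ is admissible and that, for some $\tau\in(0,\infty]$,*

$$\big\langle\Lambda(q(t)+q(T))\big\rangle=t\wedge\tau\qquad\text{for all }t>0.\tag{4}$$

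*Put $X=q(T)$ and $Z=X+X'$. Then for every admissible $r$, with $R=r(T)$,*

$$\tfrac12\langle(R+R')\Lambda(Z)\rangle=\langle(T\wedge\tau)R\rangle,\tag{5}$$

$$J_\Lambda[r]\le J_\Lambda[q]+\langle(T-\tau)_+(R-X)\rangle.\tag{6}$$

*Proof.* For (5), use symmetry, condition on $T$ and apply (4). Taking $r=q$ shows that $\langle G(Z)\rangle\le\langle Z\Lambda(Z)\rangle<\infty$. Since $G$ is convex,

$$G(R+R')\ge G(Z)+\Lambda(Z)\,(R+R'-Z).\tag{7}$$

Averaging (7) and applying (5) to $r-q$ gives (6). ∎

## 3. The diluted problem

Fix $\theta>0$, and let the lengths have any profile $\Lambda$. Following Wästlund, consider the sets $S$ of links in which every city has degree at most 2, and put

$$M_\theta=\min_S\Big[\sum_{e\in S}l_e+2\theta\,(N-|S|)\Big].$$

Thus a link $e$ brings a gain $2\theta-l_e$, and only the *short* links, those with $l_e<2\theta$, need be used.

**Proposition 2.** *There exist a finite $\tau>0$ and a nondecreasing solution $q_\theta$ of (4), with values in $[-\theta,\theta]$ and equal to $\theta$ on $[\tau,\infty)$. Moreover,*

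$$\frac{\langle M_\theta\rangle}N\longrightarrow J_\Lambda[q_\theta]=\max_{r\le\theta}J_\Lambda[r],\tag{8}$$

*where the maximum is over admissible $r$. Any fixed deviation of $M_\theta/N$ from this limit has probability exponentially small in $N$.*

*Proof.* **The recursion.** First suppose that the short links form a finite rooted tree. Let $Y_v$ be the loss in the optimal gain below $v$ when $v$ is allowed one link instead of two. Linking $v$ to its child $i$ brings a net gain $2\theta-l_i-Y_i$. So $Y_v$ is the second largest of these numbers, or zero if fewer than two are positive. With $X_v=\theta-Y_v$,

$$X_v=\theta\wedge\min\nolimits^{(2)}_i\,(l_i-X_i),\tag{9}$$

where $\min^{(2)}$ is the second smallest value, or $+\infty$ if there is none. This recursion preserves $[-\theta,\theta]$ and is nonincreasing in each $X_i$. If a link $uv$ joins the roots of two such trees, using it brings a net gain $X_u+X_v-l_{uv}$.

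**Independence of the boundary.** Now take the random tree in which the lengths from each vertex to its children form an independent Poisson process of intensity $\mathrm d\Lambda$ on $[0,2\theta]$. Let $X_n^+$ and $X_n^-$ be the largest and smallest root values that (9) can produce from values in $[-\theta,\theta]$ at depth $n$. As $n\to\infty$, they converge monotonically to limits $X^+\ge X^-$. Each $X^\pm$ is obtained by (9) from the values $X_i^\mp$ of the children.

For $|x|\le\theta$, the points $l_i-X_i^\mp$ form a Poisson process whose mean number of points below $x$ is the continuous function

$$H^\pm(x)=\langle\Lambda(x+X^\mp)\rangle.$$

Applying $H^\pm$ makes this a unit rate process on $[0,\tau^\pm]$, where $\tau^\pm=H^\pm(\theta)$. Hence $H^\pm(X^\pm)$ is distributed as $T\wedge\tau^\pm$. Taking means,

$$\langle T\wedge\tau^+\rangle=\big\langle\Lambda\big(X^++(X^-)'\big)\big\rangle=\langle T\wedge\tau^-\rangle.$$

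Thus $\tau^+=\tau^-$, that is, $\langle\Lambda(\theta+X^-)\rangle=\langle\Lambda(\theta+X^+)\rangle$. As $\Lambda$ is strictly increasing on $[0,\infty)$, we get $X^+=X^-$ with probability 1. This is Salez's argument, written in the variable $T$.

Call the common values $X$, $H_\theta$ and $\tau$. The root may be childless, so $P(X=\theta)>0$, and $H_\theta$ is an increasing bijection from $[-\theta,\theta]$ to $[0,\tau]$. Put $q_\theta(t)=H_\theta^{-1}(t\wedge\tau)$. Then $X$ is distributed as $q_\theta(T)$, and (4) holds.

**Finite $N$.** Fix a link $uv$ and a depth $n\ge1$, and explore the other short links outward from $u$ and $v$. Each city reached has a binomial, asymptotically Poisson, number of new neighbors. An additional short link among a bounded number of cities has probability $O(1/N)$. The explored region therefore converges in distribution to two independent copies of the tree above, cut at depth $n$. It is independent of $l_{uv}$.

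Freeze an optimal $S$ outside these two trees and the link $uv$. What remains of $S$ is optimal on a tree, with boundary value $\theta$ at the cities of depth $n$ that can still accept a link, and $-\theta$ at those that cannot. Consequently $uv\in S$ if $l_{uv}<X_n^-(u)+X_n^-(v)$, and $uv\notin S$ if $l_{uv}>X_n^+(u)+X_n^+(v)$.

Sum the expected gains over the $N(N-1)/2$ links, and let $N\to\infty$ and then $n\to\infty$. Since $\mathrm d\Lambda$ has no atoms, the two bounds have the same limit. In the notation of Lemma 1,

$$\frac{\langle M_\theta\rangle}N\to2\theta-\frac12\Big\langle\int_0^{Z_+}(2\theta-l)\,\mathrm d\Lambda(l)\Big\rangle=2\theta-\frac12\big\langle(2\theta-Z)\Lambda(Z)+G(Z)\big\rangle.$$

Apply (5) with $R=\theta-X$, which vanishes when $T\ge\tau$. This gives $\frac12\langle(2\theta-Z)\Lambda(Z)\rangle=2\theta-\langle TX\rangle$, so the limit is $J_\Lambda[q_\theta]$. For $r\le\theta$ the last term of (6) is nonpositive, which proves (8).

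**Fluctuations.** We use the bounded differences inequality (McDiarmid 1989). If a function of $N$ independent variables changes by at most $a$ when one variable is changed, it deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/(Na^2)}$. Take as the $i$th variable the lengths $(l_{ij})_{j<i}$. Dropping the links of $S$ at one city costs at most $4\theta$, so the inequality applies to $M_\theta$ with $a=4\theta$. ∎

A tour is an allowed set $S$, so its length is at least $M_\theta$. Also, $J_\Lambda[r\wedge\theta]\ge J_\Lambda[r]-\langle T(R-\theta)_+\rangle$, because $G$ is nondecreasing. Letting $\theta\to\infty$, we find for any profile and any admissible $r$ that, with probability 1,

$$\liminf_{N\to\infty}\ \frac{\text{optimal tour length}}N\ \ge\ J_\Lambda[r].\tag{10}$$

## 4. Solution of the cavity equation

Let us return to $\Lambda(x)=x_+^d$. Below, $C$ denotes constants depending only on $d$ and the length distribution.

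**Existence.** Equation (4) at $t=\tau$ gives $\tau\ge(2\theta)^dP(T\ge\tau)$. Hence $\tau\to\infty$ as $\theta\to\infty$.

Consider any solution $q$ of (4) with $\tau$ large or infinite, and put $p=P(X>0)$. If $Z>0$, then $X$ or $X'$ is positive. By the Cauchy–Schwarz inequality,

$$\langle T\wedge\tau\rangle=\langle Z_+^d\rangle\le2\langle T\,\mathbf 1_{X>0}\rangle\le2\sqrt{6p},$$

so $p\ge1/7$. Equation (4) then gives $t\ge p\,q(t)_+^d$. When $q(t)<0$, it also gives $(t\wedge\tau)\,|q(t)|\le\langle X_+^{d+1}\rangle$. Therefore

$$-\frac C{t\wedge\tau}\le q(t)\le C\,t^{1/d}.\tag{11}$$

By Helly's selection theorem, the monotone functions $q_\theta$ converge pointwise along a sequence $\theta\to\infty$. By (11) and dominated convergence, the limit solves (3). The bounds (11) also show that every solution of (3) is admissible.

**Equivalence of (2) and (3).** Given a solution $q$ of (3), put

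$$H(x)=\langle(x+X)_+^d\rangle=d\int_{-x}^\infty(x+y)^{d-1}P(X>y)\,\mathrm dy.\tag{12}$$

This function is finite, is strictly increasing where positive, and satisfies $H(X)=T$. Thus $P(X>y)=P(T>H(y))=F(y)$, and $H$ solves (2).

Conversely, let $H$ solve (2). As $F>0$ and $d\ge1$, $H$ is strictly increasing. By dominated convergence it is continuous and tends to $0$ at $-\infty$. Since $F$ decreases, $H(x)\ge F(0)x^d$ for $x>0$. So $q=H^{-1}$ is continuous on $(0,\infty)$ and tends to $+\infty$ with $t$. Moreover $P(q(T)>y)=F(y)$, so (2) becomes (3).

**Uniqueness.** Let $q$ and $r$ be the inverses of two solutions of (2). By (6) with $\tau=\infty$, both maximize $J$, so (7) is an equality with probability 1. The tangent to $G$ at a point $z>0$ touches $G$ only there. By continuity, then,

$$r(t)+r(t')=q(t)+q(t')\qquad\text{whenever }q(t)+q(t')>0.$$

Taking $t=t'$ shows that $r=q$ at large arguments. Taking any $t$, with $t'$ large, shows that $r=q$ everywhere. This proves (i).

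Finally, (5) gives $\langle TX\rangle=\frac{d+1}2\langle G(Z)\rangle$, and (12) gives $\int HF=\langle\int_{-\infty}^XH\rangle=\langle G(Z)\rangle$. We obtain the variational formula

$$b=J[q]=\max_r\Big[\langle T\,r(T)\rangle-\frac{\big\langle(r(T)+r(T'))_+^{d+1}\big\rangle}{2(d+1)}\Big].\tag{13}$$

In particular, the limit in (8) is at most $b$. By (10), $\liminf L/N\ge b$ with probability 1.

## 5. From paths to a tour

For the upper bound, we patch the diluted optimum into a tour, in the spirit of Karp (1979). Joining the ends of paths directly is too expensive at $d=1$. We therefore precede each junction by one exchange of the kind introduced by Pósa (1976).

**Reserving some randomness.** We split the lengths as in Walkup (1979). By (1), a rescaled length can be written as $\psi_N(w)$, where $w$ is exponential of mean 1, $\psi_N$ is nondecreasing, and

$$\psi_N(w)\le C(Nw)^{1/d}\le C(1+Nw).$$

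Give every city two *lists*, each containing an independent exponential of mean 1 for every other city. A link $e$ thus has four list entries $\xi_1,\dots,\xi_4$. With one more independent exponential $\xi_0$ per link, and $0<\delta<1$, we may take

$$w_e=\min\Big(\frac{\xi_0}{1-\delta},\frac{4\xi_1}\delta,\dots,\frac{4\xi_4}\delta\Big).$$

A link with a list entry $\xi$ then has length at most $C(1+N\xi/\delta)$.

**Covering by few paths.** The auxiliary lengths $(1-\delta)^{1/d}\psi_N(\xi_0/(1-\delta))$ have profile $x_+^d$ and are independent of the lists. Let $S$ be their diluted optimum. Except with exponentially small probability, its cost is at most $(b+\delta)N$. The true length of $S$ is then at most $(1-\delta)^{-1/d}(b+\delta)N$.

The set $S$ consists of cycles and of $N-|S|\le(b+1)N/(2\theta)$ paths, counting isolated cities as paths. At most $N/\theta$ cycles have more than $\theta$ links. Among all short links, the expected number of cycles with at most $\theta$ links is bounded by a constant $\kappa=\kappa(\theta)$. The probability of finding $s=\lceil N/\theta\rceil$ disjoint ones is thus at most $\kappa^s/s!$.

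Delete one link from each cycle. Except with exponentially small probability, the cities are now covered by $m\le\epsilon N$ disjoint paths, where $\epsilon=(b+5)/(2\theta)$. Take $\theta$ large enough that $\epsilon\le1/100$.

**The exchange.** Suppose there are $j$ paths. Choose an end $a$ of one of them, and orient all the paths so that $a$ comes last on its own. Let $y$ be any city of degree 2, and let $y^-$ be its predecessor. Replace the link $y^-y$ by $y^-a$.

If $y$ lies on the path of $a$, this reverses the segment from $y$ to $a$. Otherwise it attaches the portion preceding $y$ to the path of $a$. In both cases there are again $j$ paths, and $y$ is now an end.

For $j\ge2$, at least $j-1\ge\lceil j/2\rceil$ cities $z$ are ends of paths other than that of $y$, and adding $yz$ leaves $j-1$ paths. For $j=1$, let $z$ be the other end, so that adding $yz$ closes the tour. The complete step raises the degrees of $a$ and $z$ and changes no other degree.

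**Choosing cheap links.** Perform this step for $j=m,\dots,1$, and put $k_j=\lceil\sqrt{N/j}\,\rceil$. Call a city *fresh* if it had degree 2 at the start and neither of its lists has been read. Step $j$ is as follows.

1. Choose $a$, and fix $\lceil N/2\rceil$ fresh cities $y$. Their predecessors are distinct, and different from $a$.
2. Read an unread list of $a$. Keep the $k_j$ cities $y$ whose predecessors have the smallest entries.
3. For each kept $y$, fix $\lceil j/2\rceil$ possible cities $z$, and then read one list of $y$. Use the pair $(y,z)$ with the smallest entry.

These instructions can always be followed. The city $a$ has degree at most 1, so it has never been fresh and has served as $a$ at most once before. It therefore has an unread list. The number of cities that are not fresh never exceeds

$$2m+\sum_{j\le m}k_j\le3m+2\sqrt{Nm}\le N/2.$$

Let $W_j/N$ be the sum of the largest entry kept in instruction 2 and the entry used in instruction 3. Given all earlier steps, the first term is the $k_j$th smallest of $\lceil N/2\rceil$ independent exponentials. It is thus a sum of $k_j$ exponential spacings, each of mean at most $C/N$. The second term is exponential with mean $1/(k_j\lceil j/2\rceil)$.

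The law of $W_j$ does not depend on the earlier steps. Given the initial paths, the $W_j$ are therefore independent, with $\langle W_j^4\rangle^{1/4}\le C\sqrt{N/j}$. Their sum has mean at most $C\sqrt\epsilon\,N$, and its fourth central moment is at most

$$C\Big(\sum_{j\le m}\frac Nj\Big)^2=O(N^2\ln^2N).$$

By Markov's inequality, $\sum W_j\le C\sqrt\epsilon\,N$ except with probability $O(N^{-2}\ln^2N)$.

The $2m$ added links have total length at most $C(2m+\delta^{-1}\sum W_j)$. For fixed $\delta$ and $\theta$, we conclude that

$$\frac LN\le(1-\delta)^{-1/d}(b+\delta)+\frac C{\delta\sqrt\theta}$$

except with probability $O(N^{-2}\ln^2N)$. Apply the Borel–Cantelli lemma, and let $\theta\to\infty$ and then $\delta\to0$. With the lower bound of Section 4, this gives $L/N\to b$ with probability 1.

Comparison with any fixed tour shows that $\langle(L/N)^4\rangle^{1/4}=O(N)$. By Hölder's inequality, the exceptional event contributes $o(1)$ to $\langle L\rangle/N$. Hence $\limsup\langle L\rangle/N\le b$, and Fatou's lemma gives the matching lower bound. This proves (ii).

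## 6. Link lengths and large $d$

Both remaining statements come from trial functions.

Since $\int F(x)F(l-x)\,\mathrm dx=\langle(Z-l)_+\rangle$, we have $\mathcal P_d(l)=\frac d2\,l^{d-1}P(Z>l)$. Its total mass is $\frac12\langle Z_+^d\rangle=\frac12\langle T\rangle=1$.

Let $g$ be smooth with compact support in $(0,\infty)$. For small $|s|$, the map $l\mapsto l+sg(l)$ is an increasing bijection of $[0,\infty)$. The lengths $l_e+sg(l_e)$ therefore have a profile $\Lambda_s$. By dominated convergence,

$$J_{\Lambda_s}[q]=\langle TX\rangle-\frac d2\int_0^\infty\big\langle(Z-l-sg(l))_+\big\rangle\,l^{d-1}\,\mathrm dl=b+s\int g\,\mathcal P_d+o(s).$$

A tour that is optimal for the original lengths has perturbed length $L+s\sum_eg(l_e)$. By (10) and (ii), with probability 1,

$$\liminf_{N\to\infty}\frac sN\sum_eg(l_e)\ge s\int g\,\mathcal P_d+o(s).$$

Letting $s\to0$ along sequences of both signs shows that $N^{-1}\sum_eg(l_e)\to\int g\,\mathcal P_d$. A countable dense family of functions $g$ then gives (iii).

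Now consider large $d$. In (13), take

$$r(t)=\frac12+\frac{\ln(t/\sqrt2)}{d+1}.$$

The inequality $1+u\le e^u$ gives $(R+R')_+^{d+1}\le V$, where $V=TT'/2$ has mean 2. Together with $\langle T\ln T\rangle=\Gamma'(3)=3-2\gamma$, this yields the lower bound in (14) below.

For the upper bound, Young's inequality gives $VZ-G(Z)\le\frac d{d+1}V^{1+1/d}$. Since $\frac12\langle VZ\rangle=\langle TX\rangle$, half the mean of the left side is $J[q]=b$. Therefore, for every $d\ge1$,

$$1+\frac{2-\ln2-2\gamma}{d+1}\ \le\ b\ \le\ \frac d{d+1}\,\frac{\Gamma(3+1/d)^2}{2^{2+1/d}}.\tag{14}$$

Both sides equal $1+(2-\ln2-2\gamma)/d+O(d^{-2})$. Stirling's formula gives $\omega_d^{-1/d}=\sqrt{d/2\pi e}\,(\pi d)^{1/2d}[1+O(d^{-2})]$, and (iv) follows. The theorem is proved. ∎

## 7. Nearest neighbor distances

Let us finally derive the two universalities of Chapter IV of the thesis (see also Percus & Martin 1998). This section is independent of the theorem. Its ingredients are classical, and we claim no novelty for it.

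Place $N$ independent uniform sites on a smooth, closed, connected Riemannian manifold of unit volume. Fix $k$. Let $D_k$ be the distance from a point $\mathbf x$ to its $k$th-nearest site, and let $A(l)$ be the volume within distance $l$ of $\mathbf x$. Then $U=A(D_k)$ is the $k$th smallest of $N$ uniform variables, so

$$\langle U^\alpha\rangle=\frac{\Gamma(k+\alpha)}{\Gamma(k)}\,\frac{N!}{\Gamma(N+1+\alpha)}.\tag{15}$$

On a flat manifold of dimension $d$, we have $D_k=(U/\omega_d)^{1/d}$ unless $U$ exceeds a fixed positive constant. Hence $\langle D_k\rangle=\omega_d^{-1/d}\langle U^{1/d}\rangle$, up to an error exponentially small in $N$. By (15), the dependences on $k$ and $N$ separate.

On a surface with Gaussian curvature $K$, we use the method of parallel curves (Fiala 1941). For small $l$, the second derivative $A''(l)$ is the total geodesic curvature of the circle of radius $l$. The Gauss–Bonnet theorem gives

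$$A''=2\pi-\int_{\rm disc}K=2\pi-K(\mathbf x)A+O(A^2),$$

since the linear part of $K$ in normal coordinates averages to zero at this order. Multiplying by $2A'$ and integrating gives $(A')^2=4\pi A-K(\mathbf x)A^2+O(A^3)$. Thus

$$l=\int\frac{\mathrm dA}{A'}=\sqrt{\frac A\pi}\,\Big[1+\frac{K(\mathbf x)}{24\pi}A+O(A^2)\Big].$$

By compactness this is uniform in $\mathbf x$. It remains true for all $l$ up to the diameter, because $A$ is bounded away from zero when $l$ is. Put $l=D_k$, and use (15), Stirling's formula and $\int K\,\mathrm d\mu=2\pi\chi$, where $\chi$ is the Euler characteristic. The result is

$$\int\langle D_k\rangle\,\mathrm d\mu=\frac{\Gamma(k+1/2)}{\Gamma(k)\sqrt{\pi N}}\Big[1+\frac{\chi(2k+1)-9}{24N}+O\Big(\frac1{N^2}\Big)\Big].$$

## 8. Conclusion

We have proved the cavity prediction for the random link TSP for all $d\ge1$, under condition (1). The limiting length is the maximum (13) of a concave functional, and the diluted problem is the same maximization under the constraint $r\le\theta$. One exchange per junction turns the diluted solution into a tour at negligible cost.

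Two further proposals of the thesis are not addressed here: the $1/N$ corrections to the tour length, and the conjecture that the expansion (iv) also holds for the Euclidean TSP.
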